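# Width Buys Robustness: Robust Gradient Descent for Phase Retrieval from a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust gradient descent replaces the average of the sample gradients by a robust mean estimate. On strongly convex problems it tolerates a constant fraction $\varepsilon$ of outliers. Buna and Rebeschini showed that the same holds for phase retrieval in $\mathbb R^n$ near the signal, but their starting point based on mean estimation tolerates only $\varepsilon\propto1/n$. We ask how much contamination robust mean estimation can handle unaided, and find that the answer is the number of parameters divided by $n^2$. Randomly initialised robust gradient descent on a model of width $r$ recovers the signal for $\varepsilon\le cr/n$. For $\varepsilon\ge Cr/n$, fixed outliers trap it without triggering the standard filter. No other loss, architecture or update rule does substantially better: a method relying only on the error guarantee of polynomially many $D$-dimensional mean estimates needs $\varepsilon=O(D/n^2+\log(n)/n)$, even without noise. For $n\log n\ll D\ll n^2$ we determine the critical accuracy, including its constant, for every noise law. The result extends, up to logarithms, to Gaussian single-index models.

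## 1 Introduction

The mean of a distribution with covariance $\Sigma$ can be estimated in polynomial time from an $\varepsilon$-contaminated sample, with an error of order $\sqrt{\varepsilon\|\Sigma\|}$ in any dimension (Diakonikolas et al., 2017, 2020). Robust gradient descent turns this into a general learning method, by applying a mean estimator to the sample gradients at every step (Prasad et al., 2020). Its analysis uses nothing about the estimator except the error bound. For strongly convex risks, this gives a contamination tolerance that is independent of the dimension.

Phase retrieval is a natural non-convex test for this approach. One observes $y\approx(a^\top x^*)^2$ with Gaussian $a\in\mathbb R^n$ and seeks $\pm x^*$. Buna and Rebeschini (2025) proved that robust gradient descent tolerates constant contamination of covariates and responses once it starts near the signal. Their efficient initialisation makes $n$ calls to a mean estimator in $\mathbb R^n$, and needs $\varepsilon=O(1/n)$ and about $n^2$ samples. Das and Batra (2026) reached constant contamination with $\widetilde O(n)$ samples by adding a different tool, robust principal component analysis (PCA).

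On clean data, gradient descent needs no such help, since it converges from a random start (Chen et al., 2019). This suggests a question: *how much contamination can robust gradient descent tolerate on its own?* More generally, is the level $1/n$ particular to one initialisation, or a limit of everything built from robust mean estimation?

### 1.1 Our contributions

We show that the limit is real, and that overparametrisation moves it. The *width* $r$ is the number of columns of a matrix $X\in\mathbb R^{n\times r}$, and we fit $XX^\top$ to $x^*x^{*\top}$.

- **Width $r$ tolerates contamination $r/n$.** From a random start, robust gradient descent converges linearly for $\varepsilon\le cr/n$ (Theorem 3.1). Any estimator with the usual guarantee may be used. The noise needs only a finite variance, and its mean may be unknown.
- **Beyond this level, outliers create a trap.** For $\varepsilon\ge Cr/n$, an adversary who never sees the iterates stops the algorithm when it is run with the standard filter (Theorem 3.2).
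- **The limit applies to every method built from mean estimation.** With polynomially many estimates in dimension $D\ge n$, the tolerance is of order $D/n^2+\log(n)/n$ (Theorem 3.3 and Corollary 3.4). For $n\log n\ll D\ll n^2$, the threshold is sharp and we compute its constant (Theorem 3.5).
- **For general links, constant contamination needs as many parameters as a kernel model.** For generative exponent $k$, this number is $n^k$ up to logarithms (Section B).

| Method | Access to the data | Contamination | Batch size |
|---|---|---|---|
| Buna and Rebeschini (2025), efficient version | mean estimates in $\mathbb R^n$ | $1/n$ | $n^2\log n$ |
| Das and Batra (2026) | robust PCA on the sample | constant | $\widetilde O(n)$ |
| **Theorem 3.1**, random start | mean estimates in $\mathbb R^{nr}$ | $r/n$ | $n^2\log n$ |
| **Theorem 3.3**, any method | $\mathrm{poly}(n)$ mean estimates in $\mathbb R^{nr}$ | at most $(r+\log n)/n$ | at least $n^2/\log^2n$ |

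*Table 1: Orders of magnitude at constant signal-to-noise ratio. The second row lies outside the access model of the last one.*

The main difficulty is in the lower bound. The error allowed to a mean estimator depends on the covariance under the unknown signal, and a learner may design unbounded statistics whose covariance varies greatly with that signal. Moreover, the noiseless model has no likelihood ratio with respect to its rotational average. Lemma E.3 handles both issues without losing the leading constant.

### 1.2 Notation and organisation of the paper

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Covariances of random matrices are taken after vectorisation. We set $\mathrm{dist}(x,x^*)=\min_\pm\|x\pm x^*\|$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The uniform law on the unit sphere of $\mathbb R^n$ is $\pi$. Throughout, $n$ exceeds an absolute constant.

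Section 2 gives the model and the two main lemmas, Section 3 states the results, and Section 4 concludes. Related work, general links and all proofs are in the Supplementary Material.

## 2 Setting and main ideas

### 2.1 Robust phase retrieval through mean estimation

A clean observation is $(a,y)$ with
$$y=(a^\top x^*)^2+z,\qquad a\sim\mathcal N(0,I_n),$$
where the noise $z$ is independent of $a$. Its variance, when finite, is $\sigma^2$. Data arrive in fresh batches, and an adversary may overwrite an $\varepsilon$ fraction of the observations in each batch.

**Definition 2.1.** A *statistic of dimension $D$* is a function $g$ of one or two independent clean observations, with values in $\mathbb R^D$, that is square-integrable under every signal. A vector $\widehat\mu$ is a *$\tau$-accurate answer* to $g$ if
$$\|\widehat\mu-\mathbb E g\|\le\tau\,\|\mathrm{Cov}(g)\|^{1/2}.$$
A *call* submits a statistic and receives such an answer. A *learner* accesses the data only through calls. It may be adaptive, randomised and computationally unbounded.

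Robust gradient descent on any model with $D$ parameters is a learner with calls of dimension $D$. So are its variants with momentum, injected noise or restarts. The following result implements a call.

**Proposition 2.2** (Diakonikolas et al., 2020, Proposition 1.5). *Suppose $\varepsilon+\log(1/\delta)/m\le c$. From $m$ independent copies of $g$, of which an $\varepsilon$ fraction is contaminated, a polynomial-time algorithm computes with probability $1-\delta$ a $\tau$-accurate answer with*
$$\tau^2=C\Big(\varepsilon+\frac{D\log(2D)+\log(1/\delta)}{m}\Big).$$

Thus $\tau^2$ plays the role of the contamination level.

### 2.2 The differenced loss at width $r$

To remove an unknown noise mean, Buna and Rebeschini (2025) combine two observations into
$$b=\frac{a+a'}{\sqrt2},\qquad c=\frac{a-a'}{\sqrt2},\qquad \upsilon=\frac{y-y'}2=b^\top x^*x^{*\top}c+\zeta .$$
The vectors $b,c$ are independent standard Gaussians, and $\zeta$ is independent noise with mean zero and variance $\sigma^2/2$. We use their loss with a matrix parameter, $\frac14(b^\top XX^\top c-\upsilon)^2$. Its gradient is
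$$g_X=\tfrac12(b^\top XX^\top c-\upsilon)(bc^\top+cb^\top)X .$$

**Lemma 2.3.** *Let $\Delta=XX^\top-x^*x^{*\top}$. Then $\mathbb Eg_X=\Delta X$ and*
$$\|\Delta\|_F\|X\|\le\|\mathrm{Cov}(g_X)\|^{1/2}\le(3\|\Delta\|_F+\sigma)\|X\|.$$

What matters is that $X$ enters through its operator norm. Take $\|x^*\|=1$, $\sigma=O(1)$ and $X=\alpha Q$, where $\alpha$ is small and $Q$ has $r$ random orthonormal columns. The useful part of the gradient, $-x^*x^{*\top}X$, has norm about $\alpha\sqrt{r/n}$. The allowed error is of order $\alpha\sqrt\varepsilon$ at every width. The two balance at $\varepsilon\approx r/n$.

Differencing is useful here even when the noise mean is known. For the usual loss, the gradient is close to $-\alpha y\,aa^\top Q$. Its component along $Q/\sqrt r$ has standard deviation of order $\alpha\sqrt r$, so the allowed error grows with the width as fast as the signal does.

### 2.3 Calls that reveal nothing

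One observation carries its information about the direction of $x^*$ mainly through $x^*x^{*\top}$, which lies in a space of dimension about $n^2/2$. A statistic of dimension $D$ sees a $D$-dimensional projection of this matrix. For a random signal, that projection has length $O(\sqrt D/n)$. The next lemma makes this precise. Put
$$\theta(D,p)=\min\Big\{\frac{p\sqrt D}{n},\ \frac{\sqrt D}{n}+\sqrt{\frac pn}\Big\}.$$

**Lemma 2.4** (Default answer). *Fix any noise law, possibly $z=0$. Let $1\le p\le\sqrt n$ and $C\theta(D,p)\le\min\{\tau,1\}$. For every statistic of dimension $D$, there is one vector that is a $\tau$-accurate answer for all unit signals outside a set of $\pi$-measure at most $Ce^{-p}$.*

## 3 Main results

The algorithm runs at width $r$ until the iterate has grown, and then keeps a single column.

---

**Algorithm 1:** Wide robust gradient descent

**Inputs:** width $r\le n$, step size $\eta$, threshold $\varrho$, number of steps $T$.

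1. Draw $Q\in\mathbb R^{n\times r}$ uniformly among matrices with orthonormal columns. Set $X_0=\alpha Q$ with $\alpha=\varrho/(200\sqrt r)$.
2. For $t=0,\dots,T-1$:
   - Obtain an answer $\widehat g_t$ to the statistic $g_{X_t}$, and set $X_{t+1}=X_t-\eta\widehat g_t$.
   - The first time that $\|X_{t+1}\|\ge\varrho$, replace $X_{t+1}$ by $X_{t+1}v$, where $v$ is a top right singular vector.
3. Return $X_T$.

---

**Theorem 3.1** (Convergence from a random start). *Let $\eta\le1/(10\|x^*\|^2)$ and $\varrho\le\|x^*\|/2$. Suppose that $\|Q^\top x^*\|\ge\omega\|x^*\|$ and that all answers are $\tau$-accurate, with*
$$\tau\big(1+\sigma/\|x^*\|^2\big)\le c\,\omega .$$
*Put $T_0=C(\eta\|x^*\|^2)^{-1}\log\big(n\|x^*\|/(\omega\varrho)\big)$. For $T\ge T_0$, the output is a vector and*
$$\frac{\mathrm{dist}(X_T,x^*)}{\|x^*\|}\le\exp\Big(-\frac{\eta\|x^*\|^2(T-T_0)}2\Big)+\frac{3\tau\sigma}{\|x^*\|^2}.$$
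*For $\omega=\delta\sqrt{r/n}$ with $\delta<1/2$, the condition on $Q$ holds with probability at least $1-(2\delta)^r$.*

**Remark** (Contamination and sample size). Fix $\delta$ and the signal-to-noise ratio. Pairing at most doubles the contamination. By Proposition 2.2, the theorem applies with high probability when $\varepsilon\lesssim r/n$ and each batch has $m\gtrsim n^2\log(nT)$ pairs. The contribution of the outliers to the relative error is $O(\sigma\sqrt\varepsilon/\|x^*\|^2)$, as in the local result of Buna and Rebeschini (2025). At $r=n$, constant contamination is tolerated with no initialisation procedure and no fourth moment.

We next show that the threshold is visible with actual outliers. Call an estimator *lazy* if it returns the sample mean whenever the sample covariance has norm at most $3\|\mathrm{Cov}(g)\|$. The bounded-covariance filter of Diakonikolas et al. (2017), run with any valid covariance bound, is lazy.

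**Theorem 3.2** (A trap). *Let $\|x^*\|=1$, $z=0$ and $Cr/n\le\varepsilon\le1/2$. Run Algorithm 1 with $\eta\le1/10$, $\varrho\le1/2$ and a lazy estimator, on batches of $m$ pairs, where $\varepsilon m$ is an integer. Suppose that the first $\varepsilon m$ pairs of each batch are overwritten by*
$$(a,y)=(x^*,0),\qquad(a',y')=(0,8/\varepsilon).$$
*Then, with probability at least $1-e^{-c\varepsilon n}-CTn^4/m$,*
$$\|X_t^\top x^*\|\le\frac{\sqrt\varepsilon}{24}\|X_t\|\qquad\text{for all }t\le T.$$

These outliers turn the saddle at the origin into a local minimum. Their gradients are proportional to $X_t^\top x^*$, so they would become detectable only after the progress that they prevent. The next theorem covers all learners.

**Theorem 3.3** (Lower bound). *Fix any noise law, and let $x^*\sim\pi$ and $1\le p\le\sqrt n$. Consider a learner that knows the noise law and makes at most $T$ calls. Suppose that the dimension $D$ and accuracy $\tau$ of each call satisfy $C\theta(D,p)\le\min\{\tau,1\}$. There are accurate answers under which its output $\widehat x$ satisfies*
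$$|\widehat x^\top x^*|\le C\sqrt{p/n}\,\|\widehat x\|$$
*with probability at least $1-C(T+1)e^{-p}$.*

**Corollary 3.4.** *Let $\|x^*\|=1$, $\sigma\le1$ and $n\le D\le n^2$, and put $\varepsilon_D=D/n^2+\log(n)/n$. Consider learners making at most $n^2$ calls of dimension at most $D$ and accuracy $\tau\le1$. If $\tau^2\le c\,\varepsilon_D$, some learner achieves $\mathrm{dist}(\widehat x,x^*)\le1/9$ with probability $0.9$. If $\tau^2\ge C\varepsilon_D$, no learner can guarantee this.*

**Remark** (Consequences). For polynomially many calls, take $p$ of order $\log n$ in Theorem 3.3.

- With $D=n$, the guarantee of Proposition 2.2 is useful only for $\varepsilon=O(\log(n)/n)$.
- That guarantee has $\tau^2\ge D/m$. Calls of any dimensions $D\le m$ therefore require $m=\Omega(n^2/\log^2n)$.

Both restrictions of the efficient initialisation of Buna and Rebeschini (2025) are thus optimal, up to logarithms, for the tool it uses. With a larger $p$, we also see that for $\varepsilon\ge C/n$ a model with fewer than $c\varepsilon n^2$ parameters needs $\exp(\Omega(\min\{\varepsilon n,\sqrt n\}))$ steps.

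**Remark** (Who can produce these answers). Suppose the adversary may overwrite the values of the statistic, as in Byzantine distributed learning. Let $\bar g$ be the clean sample mean and $\nu$ the default answer. Adding $(\nu-\bar g)/\varepsilon$ to an $\varepsilon$ fraction of the values moves the sample mean to $\nu$. It raises each directional standard deviation by at most $\|\nu-\bar g\|/\sqrt\varepsilon$. For $\tau=\sqrt\varepsilon/3$, a lazy estimator therefore returns the default answer, whenever that answer is accurate, with probability tending to one as $m\to\infty$.

Finally, we locate the threshold exactly. For $\|x^*\|=1$ and a fixed noise law, set
$$\psi(y)=\mathbb E\big[(a^\top x^*)^2-1\,\big|\,y\big],\qquad\Lambda=\mathbb E\,\psi(y)^2\in(0,2].$$

**Theorem 3.5** (Sharp threshold). *Fix a known noise law and $\gamma\in(0,1)$. Let $n\to\infty$ with $n\log n\ll D\ll n^2$. Consider $\tau$-accurate calls to statistics of one observation, of dimension at most $D$.*

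1. *If $\tau^2\le(1-\gamma)\Lambda D/n^2$, a learner with $O(n^2/D)$ calls and polynomial running time achieves $\mathrm{dist}(\widehat x,x^*)\to0$ in probability.*
2. *If $\tau^2\ge(1+\gamma)\Lambda D/n^2$ and $x^*\sim\pi$, then for every learner with polynomially many calls there are accurate answers under which $|\widehat x^\top x^*|=o(\|\widehat x\|)$ with probability tending to one.*

**Remark** (The constant). Without noise, $\Lambda=2$. In general, $n/\Lambda$ is the number of clean samples at which the optimal spectral method starts to correlate with the signal (Mondelli and Montanari, 2019). Here the same constant marks a jump from no correlation to almost exact recovery.

## 4 Conclusion

For phase retrieval, the robustness that mean estimation provides is set by the size of the model. Once $\varepsilon\gg\log(n)/n$, order $\varepsilon n^2$ parameters are necessary and sufficient, and gradient descent on the differenced loss attains this order from a random start.

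The lower bound concerns methods that use only the error guarantee of the estimator. Methods that inspect the sample or reuse a filter's weights escape it, and we do not improve their sample complexity. Our results show why they must look beyond that guarantee. Theorem 3.2 covers lazy estimators only, and we leave open the threshold of Algorithm 1 for estimators that always discard points.

# Supplementary Material

## A Related work

**Robust non-convex optimisation.** Yin et al. (2019) observed that corrupted gradients can turn saddle points into false minima. Their algorithm and that of Jin et al. (2018) escape saddles of constant negative curvature when the gradient error is about $n^{-1/2}$. This corresponds to width one. Li et al. (2023) obtain dimension-free guarantees by robustly estimating the whole Hessian, which corresponds to $D\approx n^2$. We determine the whole range between these cases for a concrete statistical model, with lower bounds against all learners. Das and Batra (2026) and Das et al. (2026) treat strong contamination with near-linear sample size, using a robust spectral initialisation.

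**Small initialisation.** The first phase of Algorithm 1 is an inexact block power method. This view of small initialisation is taken from Stöger and Soltanolkotabi (2021). That a block of $r$ vectors tolerates errors of order $\sqrt{r/n}$ is known from Hardt and Price (2014). Lemma 2.3 is what converts this into a gain in contamination.

**Statistical queries.** For $D=1$, Definition 2.1 is a form of the statistical query model (Kearns, 1998; Feldman, 2017), and answering with a signal-independent value is the standard argument there. Scalar lower bounds for related problems appear in Dudeja and Hsu (2021), Damian et al. (2024) and Joshi et al. (2025). We use the harmonic coefficients of the last paper. Combining spherical hypercontractivity with the spectrum of an averaging operator follows Klartag and Regev (2011). To our knowledge, the dependence on $D$ under covariance-scaled errors and the sharp constant are new.

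## B Results for general links

Let $\|x^*\|=1$, and let $y$ depend on $a$ only through $a^\top x^*$, according to a known conditional law. Let $d_\ell$ be the dimension of the space $\mathcal H_\ell$ of spherical harmonics of degree $\ell$. Let $G_\ell$ be the associated Gegenbauer polynomial, with $G_\ell(1)=1$. Define
$$\xi_\ell=\sqrt{d_\ell}\;\mathbb E\Big[G_\ell\Big(\frac{a^\top x^*}{\|a\|}\Big)\,\Big|\,y,\|a\|\Big],\qquad\lambda_\ell=\mathbb E\xi_\ell^2,\qquad\mathcal K(D)=\max_{\ell\ge1}\lambda_\ell\min\{1,D/d_\ell\}.$$

**Theorem B.1.** *Fix an integer $k\ge1$, and let $n\to\infty$ with $D\le n^k$ and $\mathcal K(D)\ge n^{-k}$. Consider $\tau$-accurate calls to statistics of one observation, of dimension at most $D$.*

1. *If $\tau^2\log^{2k}n=o(\mathcal K(D))$, polynomially many calls give $\mathrm{dist}(\widehat x,x^*)\to0$.*
2. *If $\mathcal K(D)\log^{8k}n=o(\min\{\tau^2,1\})$, the conclusion of Theorem 3.5(2) holds.*

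To evaluate $\mathcal K$, fix a link with generative exponent $k_\star$. This is the least $j\ge1$ for which the $j$th Hermite polynomial of $a^\top x^*$ has non-zero conditional mean given $y$. For $\ell\le k_\star$, Joshi et al. (2025) show that $\lambda_\ell\asymp n^{-(k_\star-\ell)/2}$ when $k_\star-\ell$ is even, and $\lambda_\ell=O(n^{-(k_\star-\ell+1)/2})$ otherwise. Hence
$$\mathcal K(D)\asymp\max_{1\le\ell\le k_\star,\ k_\star-\ell\text{ even}}n^{-(k_\star-\ell)/2}\min\{1,D/n^\ell\}.$$
In particular, constant contamination requires $D=\widetilde\Omega(n^{k_\star})$. Up to logarithms, this is the size of a linear model on all monomials of degree $k_\star$.

## C Missing proofs from Section 2

### C.1 Proof of Lemma 2.3

The residual equals $b^\top\Delta c-\zeta$, and $\mathbb E[(b^\top\Delta c)bc^\top]=\Delta$. This gives the mean.

For $\|U\|_F=1$, put $M=(UX^\top+XU^\top)/2$. Then $\|M\|_F\le\|X\|$ and
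$$\langle g_X,U\rangle=(b^\top\Delta c-\zeta)\,b^\top Mc.$$
Every matrix $M$ satisfies $\mathbb E(b^\top Mc)^4=3\mathbb E\|Mc\|^4\le9\|M\|_F^4$. By Cauchy–Schwarz,
$$\mathbb E\langle g_X,U\rangle^2\le(9\|\Delta\|_F^2+\sigma^2/2)\|X\|^2 .$$

For the lower bound, choose coordinates so that $Xv=\|X\|e_1$ for a unit vector $v$, and take $U=e_1v^\top$. Then $\langle g_X,U\rangle=\|X\|(b^\top\Delta c-\zeta)b_1c_1$. Its variance is at least
$$\|X\|^2\Big(\sum_{i,j}\Delta_{ij}^2\,\mathbb E[b_i^2b_1^2]\,\mathbb E[c_j^2c_1^2]-\Delta_{11}^2\Big)\ge\|X\|^2\|\Delta\|_F^2.\qquad\square$$

### C.2 Proof of Lemma 2.4

We use the notation and lemmas of Section E. The signals $x$ and $-x$ give the same data, so $\lambda_\ell=0$ for odd $\ell$. By (6) and $\lambda_\ell\le\ell+1$,
$$\Theta(D)\le Cp\sqrt D/n.\tag{1}$$

We need a second radius. In the proof of Lemma E.2, treat the degrees $\ell=2,4,6$ separately. By Lemma E.1, $\|\mu_\ell\|$ is $C$-Lipschitz for these degrees. Lévy's concentration inequality gives
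$$\|\mu_\ell(x)\|\le\sqrt{\lambda_\ell D/d_\ell}+C\sqrt{p/n}$$
outside a set of measure $e^{-p}$. By (6), the terms of $\Theta(D)$ with $\ell\ge8$, together with its remainder term, sum to at most $C\sqrt D/n^2$. Hence
$$\sqrt{\lambda_2D/d_2}+C\sqrt D/n^2+C\sqrt{p/n}\tag{2}$$
is also a radius in dimension $D$.

Since $\lambda_2\le3$ and $d_2=(n-1)(n+2)/2$, the smaller of (1) and (2) is at most $C\theta(D,p)$. Also $\Theta(1)\le Cp/n\le C\theta(D,p)$. Lemma E.3 concludes the proof. $\square$

## D Missing proofs from Sections 3 and B

### D.1 Proof of Theorem 3.1

Rescale so that $\|x^*\|=1$. By Lemma 2.2 of Dasgupta and Gupta (2003), the event $\|Q^\top x^*\|<\delta\sqrt{r/n}$ has probability at most $(\sqrt e\,\delta)^r$. The rest of the proof is deterministic.

Put $\gamma=1/200$, and choose $c$ so that $\tau(6+\sigma)\le\gamma\omega$. Write $\widehat g_t=\Delta_tX_t+E_t$. If $\|X_t\|_F\le1$, then $\|\Delta_t\|_F\le2$, and Lemma 2.3 gives
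$$\|E_t\|_F\le\gamma\omega\|X_t\|.\tag{3}$$
Let $s_t=X_t^\top x^*$ and $H_t=(I-x^*x^{*\top})X_t$. The update reads
$$\begin{aligned}s_{t+1}&=(I+\eta I-\eta X_t^\top X_t)s_t-\eta E_t^\top x^*,\\ H_{t+1}&=H_t(I-\eta X_t^\top X_t)-\eta(I-x^*x^{*\top})E_t.\end{aligned}\tag{4}$$

**Finding the direction.** Let $t_1$ be the first time that $\|X_t\|\ge\varrho$, and put $B_t=\eta\sum_{j<t}\|E_j\|_F$. For $t\le t_1$, before the reduction to one column, (4) gives
$$\|H_t\|\le\alpha+B_t,\qquad\|H_t\|_F\le\sqrt r\,\alpha+B_t.$$
We claim that for these $t$,
$$\|s_t\|\ge(1+\eta/2)^t\omega\alpha,\qquad B_t\le6\gamma\|s_t\|.$$
This holds at $t=0$. Suppose it holds at $t<t_1$, so that $\|X_t\|<1/2$. Then $\|X_t\|_F\le1$, and (3) yields
$$\|E_t\|_F\le\gamma\omega(\|s_t\|+\alpha+B_t)\le3\gamma\|s_t\|.$$
Consequently,
$$\|s_{t+1}\|\ge(1+\tfrac34\eta-3\gamma\eta)\|s_t\|\ge(1+\eta/2)\|s_t\|,\qquad B_{t+1}\le6\gamma(1+\eta/2)\|s_t\|\le6\gamma\|s_{t+1}\|.$$
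This proves the claim and shows that $t_1\le C\eta^{-1}\log(n/\omega)$.

The retained column $x=X_{t_1}v$ satisfies $\varrho\le\|x\|\le(1+\eta+\eta\gamma)\varrho\le0.56$. Its component orthogonal to $x^*$ has norm at most $\alpha+B_{t_1}\le7\gamma\|x\|$. After a possible change of sign of $x^*$, we may write $x=sx^*+h$ with $h\perp x^*$, $s\ge\varrho/2$ and $\|h\|\le s/20$.

**Reaching the scale.** Suppose that $s\le0.9$ and $\|h\|\le s/20$. Then $\|x\|^2\le0.82$, and the error $e$ of the answer satisfies $\|e\|\le1.01\gamma s$. By (4), the next iterate obeys $(1+\eta/6)s\le s^+\le1$ and
$$s^+-20\|h^+\|\ge(1-\eta\|x\|^2)(s-20\|h\|)+\eta s-21\eta\|e\|\ge0.$$
After at most $C\eta^{-1}\log(1/\varrho)$ steps, we reach $0.9<s\le1$ and $\|h\|\le1/20$. At that point $\|x-x^*\|\le1/8$.

**Local convergence.** Let $d=x-x^*$ with $\|d\|\le1/8$. Expanding gives
$$\big\|\Delta x-(I+x^*x^{*\top})d\big\|\le3\|d\|^2+\|d\|^3\le0.4\|d\|.$$
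Moreover, $\|\Delta\|_F\le2.2\|d\|$, so $\|e\|\le\tau(7.5\|d\|+1.2\sigma)$. Since $\|I-\eta(I+x^*x^{*\top})\|=1-\eta$,
$$\|d^+\|\le(1-\eta/2)\|d\|+1.2\,\eta\tau\sigma.$$
As $2.4\tau\sigma\le1/8$, the iterates remain in this ball. Iterating the inequality proves the theorem. $\square$

### D.2 Proof of Theorem 3.2

Put $\kappa=\sqrt\varepsilon/24$. For an iterate $X$, write $u=\|X\|$ and $s=X^\top x^*$. We prove by induction that
$$u\le1/2,\qquad\|s\|\le\kappa u.\tag{5}$$
Since $\varepsilon\ge Cr/n$, Lévy's inequality gives (5) at time zero with probability at least $1-e^{-c\varepsilon n}$. The reduction to one column keeps $u$ and does not increase $\|s\|$. It remains to consider a gradient step.

**The clean gradients.** Condition on $X$, and put $\mu=\Delta X$ and $\Sigma=\mathrm{Cov}(g_X)$. Under (5), we have $3/4\le\|\Delta\|_F\le C\sqrt r$. Lemma 2.3 then gives
$$\max\{u^2/2,\ \|\mu\|_F^2\}\le\|\Sigma\|\le Cru^2.$$
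Let $E=m^{-1}\sum_{\text{clean}}(g_j-\mu)$, and let $\widehat\Sigma$ be the average of $(g_j-\mu)^{\otimes2}$ over the clean pairs. The entries of $g_X$ are Gaussian polynomials of degree four, so hypercontractivity gives $\mathbb E\|g_X-\mu\|_F^4\le C(\mathrm{tr}\,\Sigma)^2$. Therefore
$$\mathbb E\|E\|_F^2\le nr\|\Sigma\|/m,\qquad\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le C(nr)^2\|\Sigma\|^2/m.$$
By Markov's inequality, with probability at least $1-Cn^4/m$ we have $\|E\|_F\le\kappa u/2$ and $\|\widehat\Sigma\|\le\frac32\|\Sigma\|$.

**The estimator returns the sample mean.** Each outlying pair has gradient $g_o=(2/\varepsilon+\|s\|^2/4)\,x^*s^\top$. Thus $\varepsilon\|g_o\|_F^2\le5\kappa^2u^2/\varepsilon\le\|\Sigma\|/4$. The sample covariance is dominated by the sample second moment about $\mu$. Its norm is therefore at most
$$\tfrac32\|\Sigma\|+2\varepsilon\|g_o\|_F^2+2\varepsilon\|\mu\|_F^2\le3\|\Sigma\|.$$

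**The step preserves (5).** With $\beta=1+\varepsilon+\varepsilon\|s\|^2/4\in[1,2]$, the update is
$$X^+=X\big(I-\eta(1-\varepsilon)X^\top X\big)-\eta\beta\,x^*s^\top-\eta E.$$
The map $t\mapsto t-\eta(1-\varepsilon)t^3$ is increasing on $[0,1]$, so the first term has norm $u-\eta(1-\varepsilon)u^3$. The remaining terms have total norm at most $3\eta\kappa u\le\eta u/8$. Hence
$$(1-\eta/2)u\le u^+\le u-\eta u^3/2+\eta u/8\le1/2.$$
Finally, $\|s^+\|\le(1-\eta)\|s\|+\eta\kappa u/2\le(1-\eta/2)\kappa u\le\kappa u^+$. A union bound over the $T$ steps completes the proof. $\square$

### D.3 Proofs of Theorem 3.3 and Corollary 3.4

Fix the learner's random seed. Answer each call with its default from Lemma 2.4 if that is accurate, and with the true mean otherwise.

Consider the run in which every answer is the default. Its calls and its output $\widehat x$ do not depend on $x^*$. The actual run coincides with it outside a set of signals of measure $CTe^{-p}$. For fixed $\widehat x$, the event $|\widehat x^\top x^*|>C\sqrt{p/n}\,\|\widehat x\|$ has probability at most $e^{-p}$. This proves the theorem. Taking $p=3\log n$ proves the negative part of the corollary.

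For the positive part with $D\ge n\log n$, apply Theorem 3.1 with $r=\lfloor D/n\rfloor$.

If $D<n\log n$, run Algorithm 1 independently $n$ times at width one. Each start satisfies $|Q^\top x^*|\ge\sqrt{\log(n)/n}$ with probability $n^{-1/2-o(1)}$. So with probability $1-o(1)$, some run ends at a direction whose squared correlation with $x^*$ is at least $3/4$.

For each normalised non-zero output $x$, call the scalar statistic $\upsilon(b^\top x)(c^\top x)$. It has mean $(x^\top x^*)^2$ and variance at most $10$. The output with the largest answer therefore has squared correlation at least $1/2$. Run Algorithm 1 once more with $Q$ equal to that vector. The total number of calls is $O(n\log n)$. $\square$

### D.4 Proof of Theorem 3.5

**Part 2.** Choose $p\le\sqrt n$ with $\log n\ll p\ll D/n$. By Lemma E.4, the radius (2) equals $(1+o(1))\sqrt{\Lambda D}/n$, which tends to zero. Also $\Theta(1)\le Cp/n=o(\sqrt D/n)$. Lemma E.3 gives default answers of accuracy $(1+o(1))\sqrt{\Lambda D}/n$, and the argument of Section D.3 applies.

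**Part 1.** We stack estimates of small blocks of the matrix $\mathbb E[\psi(y)aa^\top]=\Lambda x^*x^{*\top}$.

Apply a random rotation, and split the coordinates into $(1+o(1))n/\sqrt D$ blocks of size at most $\sqrt D$. With probability $1-o(1)$, we have $\max_I\|x_I^*\|=o(1)$. For each ordered pair of distinct blocks $I,J$, call the statistic $\psi(y)a_Ia_J^\top$.

Let $\|U\|_F=1$. The variable $q=(a_I^\top Ua_J)^2$ has mean one and standard deviation at most three. The Gaussian maximal correlation inequality gives
$$\big\|\mathbb E[q\mid a^\top x^*]-1\big\|_{L^2}\le3\|x^*_{I\cup J}\|.$$
Since $\mathbb E\psi^4\le60$, it follows that $\mathbb E[\psi^2q]\le\Lambda+o(1)$, uniformly in $U,I,J$. Each answer thus has squared error at most $\tau^2(\Lambda+o(1))$.

Assemble the answers, put zeros in the diagonal blocks, and symmetrise to obtain $\widehat M$. Then
$$\|\widehat M-\Lambda x^*x^{*\top}\|_F^2\le(1+o(1))\frac{n^2}D\tau^2\Lambda+\Lambda^2\sum_I\|x_I^*\|^4\le(1-\gamma+o(1))\Lambda^2.$$
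For large $n$, this implies $x^{*\top}\widehat Mx^*\ge\gamma\Lambda/3$ and $\|\widehat M\|_F\le2\Lambda$. At most $144/\gamma^2$ eigenvalues of $\widehat M$ exceed $\gamma\Lambda/6$. The squared correlations of their unit eigenvectors with $x^*$ sum to at least $\gamma/12$.

For each such eigenvector $v$, call the $n$-dimensional statistic $\psi(y)(a^\top v)a$. Its mean is $\Lambda(v^\top x^*)x^*$ and its covariance has norm at most $C$. All these answers have error $O(\tau)=o(1)$, and at least one of their means is bounded away from zero. The longest answer, normalised, is therefore within $o(1)$ of $\pm x^*$. $\square$

### D.5 Proof of Theorem B.1

**Part 2.** Take $p=\log^2n$. The terms of $\Theta(D)$ with $\ell\le4k$ sum to $O(\sqrt{\mathcal K(D)}\log^{4k}n)$. By (6), the others sum to $O(\sqrt D\,n^{-k})=O(\sqrt{\mathcal K(D)})$. Since $\Theta(1)\le\Theta(D)$, Lemmas E.2 and E.3 and the argument of Section D.3 apply.

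**Part 1.** Let $\ell$ attain $\mathcal K(D)$. The assumptions give $\lambda_\ell\ge n^{-k}$ and $d_\ell\le n^{2k}$, so $\ell\le2k$ for large $n$.

Let $Y_\ell$ be a vector of orthonormal harmonics spanning $\mathcal H_\ell$. By the Funk–Hecke formula, the statistic $\xi_\ell Y_\ell(a/\|a\|)$ has mean $\lambda_\ell Y_\ell(x^*)/\sqrt{d_\ell}$. Take $Y\in\mathcal H_\ell$ of unit norm and $s=\log n$. Hölder's inequality, the bound $\xi_\ell^2\le d_\ell$ and (7) below give
$$\mathbb E[\xi_\ell^2Y^2]\le\lambda_\ell(d_\ell/\lambda_\ell)^{1/s}(2s)^\ell=O(\lambda_\ell\log^{2k}n).$$
Call the statistic in $\lceil d_\ell/D\rceil$ blocks and divide by $\lambda_\ell$. This estimates $Y_\ell(x^*)/\sqrt{d_\ell}$ with squared error $O(\tau^2\log^{2k}(n)/\mathcal K(D))=o(1)$.

Under the standard isometry between harmonics and traceless symmetric tensors, this unit vector is the normalised traceless part of $x^{*\otimes\ell}$. That tensor is within $O(n^{-1/2})$ of $x^{*\otimes\ell}$. The top left singular vector of the $n\times n^{\ell-1}$ flattening of the estimate is therefore within $o(1)$ of $\pm x^*$. $\square$

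## E Technical Lemmas

In this section, the signal $x$ has law $\pi$, the link is arbitrary, and $Z$ consists of one or two observations. Let $P_x$ be the law of $Z$ given $x$, and let $P_0$ be its marginal law. We write $\mathbb E_x$ and $\mathbb E_0$ for the corresponding expectations. For a set $A$ of signals, $P_A$ is the law of $Z$ given $x\in A$.

### E.1 Concentration of the mean over the signal

Define $K:L^2(\pi)\to L^2(P_0)$ by $Kf=\mathbb E[f(x)\mid Z]$, so that $K^*h(x)=\mathbb E_xh$. The operator $K^*K$ commutes with rotations. It therefore acts on $\mathcal H_\ell$ as a scalar, which we denote by $\lambda_\ell/d_\ell$. For one observation, the Funk–Hecke formula shows that this $\lambda_\ell$ is the one in Section B.

Call an $\mathbb R^D$-valued function $h$ *normalised* if $\mathbb E_0h=0$ and $\mathbb E_0hh^\top\preceq I$.

**Lemma E.1.** *We have $\lambda_\ell\le1$ for one observation and $\lambda_\ell\le\ell+1$ for two. If $h$ is normalised, the degree-$\ell$ component $\mu_\ell$ of $x\mapsto\mathbb E_xh$ is $\ell\sqrt{\lambda_\ell}$-Lipschitz, and*
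$$\int\|\mu_\ell\|^2d\pi\le\lambda_\ell\min\{1,D/d_\ell\},\qquad\sum_{\ell>L}\int\|\mu_\ell\|^2d\pi\le D\sup_{\ell>L}\frac{\lambda_\ell}{d_\ell}.$$

*Proof.* We have $\lambda_\ell=\mathbb E\|\mathbb E[Y_\ell(x)\mid Z]\|^2$. This can only increase if we condition instead on the covariates and on the projection of $x$ onto their span. For fixed covariates, that conditional expectation projects $\mathcal H_\ell$ onto the harmonics depending on one or two given coordinates. These subspaces have dimensions $1$ and $\ell+1$, which proves the first claim.

The map $v\mapsto v^\top h$ is a contraction from $\mathbb R^D$ to $L^2(P_0)$. Hence $\mu_\ell=M_\ell Y_\ell$ for a $D\times d_\ell$ matrix with $\|M_\ell\|^2\le\lambda_\ell/d_\ell$. Bounding its Frobenius norm gives the first inequality. The second follows by applying $K^*$ to each coordinate of $h$.

Finally, $\|Y_\ell(x)-Y_\ell(x')\|^2=2d_\ell(1-G_\ell(x^\top x'))\le d_\ell\ell^2\|x-x'\|^2$, because $|G_\ell'|\le\ell^2$ on $[-1,1]$. $\square$

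Fix $1\le p\le\sqrt n$. Call $R$ a *radius in dimension $D$* if every normalised $\mathbb R^D$-valued $h$ satisfies $\pi\{\|\mathbb E_xh\|>R\}\le5e^{-p}$. Put $\Gamma_\ell=e^\ell(1+p/\ell)^{\ell/2}$ and
$$\Theta(D)=\sum_{1\le\ell\le\sqrt n}\Gamma_\ell\sqrt{\lambda_\ell\min\{1,D/d_\ell\}}+\sqrt D\,n^{-\sqrt n/12}.$$
Since $d_\ell\ge\binom{n+\ell-2}{\ell}\ge((n-1)/\ell)^\ell$,
$$\frac{\Gamma_\ell}{\sqrt{d_\ell}}\le\Big(\frac{e^2(\ell+p)}{n-1}\Big)^{\ell/2}\le\Big(\frac C{\sqrt n}\Big)^{\ell/2}\qquad(\ell\le\sqrt n).\tag{6}$$

**Lemma E.2.** *The number $\Theta(D)$ is a radius in dimension $D$. If $\pi(A)\ge e^{-p}$, then $\|dP_A/dP_0-1\|_{L^2(P_0)}\le\Theta(1)$.*

*Proof.* The inequality of Beckner (1992) gives
$$\|Y\|_{L^q(\pi)}\le(q-1)^{\ell/2}\|Y\|_{L^2(\pi)}\qquad(Y\in\mathcal H_\ell,\ q\ge2).\tag{7}$$
By Minkowski's inequality, it also holds for vectors of harmonics. Take $q=2+p/\ell$. Markov's inequality gives $\|\mu_\ell(x)\|\le\Gamma_\ell\|\mu_\ell\|_{L^2}$ outside a set of measure $e^{-p-2\ell}$.

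The sequence $(\ell+1)/\binom{n+\ell-2}\ell$ is decreasing, so $\lambda_\ell/d_\ell\le n^{-\sqrt n/3}$ for $\ell>\sqrt n$. By Lemma E.1, the sum of these higher components has norm at most $\sqrt D\,n^{-\sqrt n/12}$ outside a set of measure $n^{-\sqrt n/6}\le e^{-p}$. This proves the first claim, with total exceptional measure at most $2e^{-p}$.

For the second claim, $dP_A/dP_0=Kf$ with $f=\mathbf 1_A/\pi(A)$. By (7) and Hölder's inequality with the same $q$, the degree-$\ell$ component of $f$ has norm at most $\pi(A)^{-1/q}(q-1)^{\ell/2}\le\Gamma_\ell$. Also $\|f\|_{L^2}^2\le e^p$. Therefore
$$\|Kf-1\|_{L^2(P_0)}^2\le\sum_{1\le\ell\le\sqrt n}\Gamma_\ell^2\frac{\lambda_\ell}{d_\ell}+e^pn^{-\sqrt n/3}\le\Theta(1)^2.\qquad\square$$

### E.2 Errors scaled by the unknown covariance

**Lemma E.3.** *Let $R$ be a radius in dimension $D$, and suppose $\bar R=R+\sqrt2\,\Theta(1)<1$. For every statistic $g$ of dimension $D$ there is a vector $\nu$ such that, outside a set of $\pi$-measure at most $11e^{-p}$,*
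$$\|\mathbb E_xg-\nu\|\le\frac{\bar R}{\sqrt{1-\bar R^2}}\,\|\mathrm{Cov}_x(g)\|^{1/2}.$$

*Proof.* For $u\in\mathbb R^D$, let $V(x,u)=\|\mathbb E_x(g-u)(g-u)^\top\|$. Define
$$v_0=\inf\big\{v:\ \pi\{x:V(x,u)\le v\}\ge e^{-p}\text{ for some }u\big\}.$$
This infimum is attained. Indeed, the centres along a minimising sequence are bounded, since $V(x,u)\ge\|\mathbb E_xg-u\|^2$ and $\mathbb E_xg$ is finite for every $x$. Pass to a subsequence converging to some $u_0$, and let $A$ be the limsup of the corresponding sets. Then $\pi(A)\ge e^{-p}$. As $\sqrt{V(x,\cdot)}$ is $1$-Lipschitz, we have $V(x,u_0)\le v_0$ on $A$.

Put
$$w=\min\{1,dP_A/dP_0\},\qquad\nu=\frac{\mathbb E_0[wg]}{\mathbb E_0w}.$$
We split $g-\nu$ into $h=w(g-\nu)$ and $(1-w)(g-\nu)$.

The first part satisfies $\mathbb E_0h=0$ and
$$\mathbb E_0hh^\top\preceq\mathbb E_0\big[w(g-\nu)(g-\nu)^\top\big]\preceq\mathbb E_0\big[w(g-u_0)(g-u_0)^\top\big]\preceq v_0I.$$
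Hence $\|\mathbb E_xh\|\le R\sqrt{v_0}$ outside a set of measure $5e^{-p}$.

For the second part, the function $(1-w)^2$ takes values in $[0,1]$. By Lemma E.2, its mean under $P_0$ is at most $\Theta(1)^2$, and so is its variance. Since $\Theta(1)$ is a radius in dimension one, we get $\mathbb E_x(1-w)^2\le2\Theta(1)^2$ outside a set of measure $5e^{-p}$. For such $x$, Cauchy–Schwarz gives
$$\|\mathbb E_x[(1-w)(g-\nu)]\|\le\sqrt2\,\Theta(1)\sqrt{V(x,\nu)}.$$

By the definition of $v_0$, we also have $v_0\le V(x,\nu)$ outside a set of measure $e^{-p}$. Outside all three sets,
$$\|\mathbb E_xg-\nu\|^2\le\bar R^2V(x,\nu)\le\bar R^2\big(\|\mathrm{Cov}_x(g)\|+\|\mathbb E_xg-\nu\|^2\big).$$
Rearranging proves the lemma. $\square$

### E.3 The constant in Theorem 3.5

**Lemma E.4.** *For phase retrieval with a fixed noise law and one observation, $\Lambda>0$ and $\lambda_2\to\Lambda/2$ as $n\to\infty$.*

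*Proof.* Let $W=a^\top x$. If $\Lambda=0$, then $\mathbb E[(W^2-1)e^{itW^2}]\,\mathbb Ee^{itz}=0$ for every $t$. But both factors are non-zero for small $t\ne0$.

We have
$$\sqrt{d_2}\,G_2(W/\|a\|)=\sqrt{\frac{n+2}{2(n-1)}}\Big(\frac{nW^2}{\|a\|^2}-1\Big),$$
and its $L^2$ distance from $(W^2-1)/\sqrt2$ tends to zero. So it suffices to show that $\mathbb E\phi^2\to\Lambda$, where $\phi=\mathbb E[W^2-1\mid y,\|a\|]$.

Since $\|a\|^2=W^2+\chi^2_{n-1}$, we can couple $\|a\|$ with a variable independent of $(W,y)$ so that they differ with probability $o(1)$. The variable $U=W^2-1-\psi(y)$ has conditional mean zero given $y$. Hence $\mathbb E[U\phi_M]\to0$ for each fixed $M$, where $\phi_M$ is $\phi$ clipped to $[-M,M]$.

As $\mathbb E\phi^4\le60$, we have $\|\phi-\phi_M\|_{L^2}\le C/M$. Letting $n\to\infty$ and then $M\to\infty$ gives $\mathbb E\phi^2-\Lambda=\mathbb E[U\phi]\to0$. $\square$
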